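# Oracle Properties of Factorized High Order Interaction Models at the Detection Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deciding which features interact, and estimating the interactions as well as if they had been named in advance, is difficult when features outnumber samples. For the factorized model FHIM, Purushotham, Min, Kuo and Ostroff proved that some local minimizer has this oracle property if $p^5/n\to0$ and the Fisher information is well conditioned. The second assumption fails as soon as there are two interaction blocks. In this paper, we construct an estimator that needs neither assumption. It handles correlated sub-Gaussian features, a bounded but unknown number of blocks, and blocks whose norms tend to zero. Interactions may have any fixed order in linear regression and are pairwise in logistic regression. With $s$ nonzero coefficients, the estimator finds the exact zero pattern and attains the oracle normal limit at sample sizes of order $s\log p$ and signals of order $\sqrt{\log p/n}$. For bounded parameters with blocks of comparable sizes, the signal condition is the only restriction on $(n,p,s)$, and it is necessary up to a constant.

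### Categories and Subject Descriptors

G.3 [**Probability and Statistics**]: Correlation and regression analysis

### Keywords

Oracle property; Factorized interactions; Support recovery; Singular information

## 1. INTRODUCTION

Many responses depend on groups of features that act together, as genes do within a pathway. A factorized model describes each group by one sparse vector, whose nonzero entries name its members. This description is useful only if the zero pattern is right and the remaining entries are estimated accurately. An estimator that finds the pattern, and has the limit law of maximum likelihood with the pattern known, is said to have the oracle property.

Purushotham et al. [19] introduced the Factorization-based High-order Interaction Model (FHIM). Their Theorem 5.5 gives the oracle property for pairwise interactions when $p^5/n\to0$ and the eigenvalues of the full Fisher information lie between two positive constants. These assumptions exclude problems with more features than samples, all weak blocks, and all models with two or more blocks. The theorem also does not say which local minimizer to use.

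In this paper, we remove these restrictions. Our main tool is a bias correction whose error is sub-Gaussian in every fixed direction, down to exponentially small failure probabilities. This allows us to compare all candidate supports at once, even when the bias of an ordinary fit exceeds the coefficients being tested.

We make four contributions: (1) We prove the oracle property with $s$ as large as a constant times $n/\log p$, at the optimal order of signal strength; (2) We allow the information to be singular through rotations of the blocks and degenerate through weak blocks; (3) We cover higher-order interactions, without knowing the sparsity or the number, orders and norms of the blocks; (4) We show that the estimator has to change, since the conclusion of [19] is false for the original one when $p$ is of order $\sqrt n$. Our results are statistical, and the estimator is not a polynomial-time algorithm.

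## 2. RELATED WORK

The condition $p^5/n\to0$ goes back to Fan and Peng [10] and reached [19] through the heredity model of [8]. For ordinary generalized linear models, Fan and Lv [9] allow very large $p$ and obtain normality for $s=o(n^{1/3})$. FHIM with one pairwise block and no main effects is sparse phase retrieval. Under Gaussian designs, that problem has optimal estimation rates [4], information-theoretic limits for support recovery [21] and debiased confidence intervals [24]. Estimation rates for sparse cubic models are given in [12]. The closest recent selection result is that of Fan, Yang, Zhang and Wang [11]. It concerns a local minimizer in a rank-one quadratic model, with $s=O(n^{1/4})$ and nonzero coefficients bounded away from zero.

Even without selection, plug-in estimators can fail once the dimension $d$ reaches $\sqrt n$ [18], [15]. The jackknife reaches about $n^{2/3}$ [15]. Chang and Kuchibhotla [7] reach $d\log^2n=o(n)$ for analytic functionals, under weaker moment assumptions than ours. These results do not select a support or treat singular factorizations. Our theorem does both, and for polynomial $p$ it allows $s$ of order $n/\log n$.

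We borrow several ideas. Estimating Taylor terms by U-statistics or independent batches comes from [20], [14], [7], and [2] gives a related construction for moment equations. Expansions over rooted trees are classical [3]. Our exponential tilt resembles interaction screening [23], our clipping follows robust mean estimation [6], and our pilot is modeled on the Dantzig selector [5]. Selection by pairwise tests follows [1], and sparse rotation is standard in factor analysis [16]. Our stability lemma uses the Procrustes inequality of [22] and Jennrich's contraction argument [13].

Section 3 sets up the model and section 4 describes the estimator. Section 5 states its properties and the lower bounds, and section 6 concludes. Proofs are in the Appendix.

## 3. PROBLEM FORMULATION

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Fix integers $m\ge2$ and $K_0$, and a number $\kappa\ge2$. A parameter is a matrix $\theta=(a_0,\dots,a_K)\in\mathbb R^{p\times(K+1)}$ with $K\le K_0$, together with a *type*, which is a list of orders $1=m_0<m_1\le\dots\le m_K\le m$. It defines

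$$g_\theta(x)=a_0^Tx+\sum_{k=1}^K(a_k^Tx)^{m_k}.\tag{1}$$

The vector $a_0$ holds the main effects and $a_1,\dots,a_K$ are the *blocks*. The columns of order two form the matrix $A=A(\theta)$, so the pairwise weight matrix is $W=AA^T$. Stars denote true values, and $g^*=g_{\theta^*}$.

In the *linear model*, $E[Y\mid X]=g^*(X)$ and $\operatorname{Var}(Y\mid X)=\sigma^2$, and we put $\mu(t)=t$. In the *bounded model*, $m=2$ and $Y$ has conditional density

$$\exp\{y\,g^*(X)-\Lambda(g^*(X))\}\tag{2}$$

with respect to a fixed nondegenerate probability measure on $[0,1]$. Here we put $\mu=\Lambda'$ and $\sigma=1$. Logistic regression is the main example. In both models, $\varepsilon=Y-\mu(g^*(X))$.

Block $k$ has *direction* $u_k=a_k/\|a_k\|$ and *strength* $\omega_k=\|a_k\|^{m_k}$. Put

$$D_\theta=\operatorname{diag}(1,\|a_1\|^{m_1-1},\dots,\|a_K\|^{m_K-1}),\qquad D_*=D_{\theta^*}.$$

The space $\Theta$ contains the parameters of all types whose blocks are nonzero and whose directions, within each order, have Gram matrix at least $\kappa^{-2}I$. In the bounded model we also require $\|\theta\|\le\kappa$. In the linear model the norms are unrestricted.

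The function (1) is unchanged by an orthogonal transformation of the columns of order two, by permutations within an order, and by sign changes in even orders. These operations form a group $\mathcal G$ acting by $\theta\mapsto\theta Q$. Its signed permutation matrices form a finite subgroup $\mathcal P$.

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and for operator norms of linear and multilinear maps. The largest row norm is $\|\cdot\|_{2,\infty}$, the number of nonzero entries is $\|\cdot\|_0$, and $R(\theta)$ is the set of nonzero rows. For a polynomial $h(x)=\sum_{j=1}^m\langle T_j,x^{\otimes j}\rangle$ with symmetric $T_j$, let $\|h\|_{\rm c}^2=\sum_j\|T_j\|^2$. An average over $N$ observations is $\mathbb P_N$. Constants $c,C$, and those in $\asymp$, depend only on $m,K_0,\kappa$ and the family (2).

## 4. OUR APPROACH

We first record why the usual likelihood expansion is unavailable.

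PROPOSITION 4.1. *With two or more pairwise blocks, the full Fisher information is singular at every parameter.*

Indeed, if $A\ne0$, choose a skew-symmetric $\Omega$ with $A\Omega\neq0$. The model is constant along $A\exp(t\Omega)$. If $A=0$, its score vanishes. We therefore work in local coordinates that remove rotations and rescale each block.

**Local coordinates.** A *chart* $(\theta_0,V,\omega)$ consists of a point $\theta_0\in\Theta$, a $q$-dimensional space $V$ of matrices of the same shape, and a scale $0<\omega\le1$. For $\delta\in V$, define

$$\theta(\delta)=\theta_0+\omega\,\delta D_{\theta_0}^{-1},\qquad \Delta_\delta=\frac{g_{\theta(\delta)}(X)-g_{\theta_0}(X)}{\omega},\qquad \varepsilon_0=Y-\mu(g_{\theta_0}(X)).$$

The rescaled gradient is $G_{\theta_0}=Xz^T$, where $z_0=1$ and $z_k=m_k(u_k^TX)^{m_k-1}$ for the directions of $\theta_0$. With $\Pi_V$ the orthogonal projection, our estimating function is

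$$\psi(\delta)=\phi(\delta)\,\Pi_VG_{\theta_0},\qquad
\phi(\delta)=\begin{cases}\varepsilon_0/\omega-\Delta_\delta&\text{(linear model)},\\ (\varepsilon_0/\omega)\exp(-\omega\varepsilon_0\Delta_\delta)&\text{(bounded model)}.\end{cases}\tag{3}$$

We seek a fixed point of $F(\delta)=\delta+\eta E\psi(\delta)$. Let $\phi_d,\psi_d,F_d$ be the symmetric $d$-linear Taylor coefficients at zero, so that $F(\delta)=\sum_{d\ge0}F_d[\delta,\dots,\delta]$. The constants $\eta,\gamma,B$ are fixed in Appendix A.

**Tree estimators.** Our trees are rooted, with ordered children. If the root of $\tau$ carries subtrees $\tau_1,\dots,\tau_d$, define $\tau(F)=F_d[\tau_1(F),\dots,\tau_d(F)]$. The fixed point will be $\sum_\tau\tau(F)$. Given $N$ observations, put $\nu=N\omega^2$. We estimate this sum in two ways.

The *clipped estimator* $\tilde\delta$ at level $\ell$ sums over trees with at most $L=\lceil\gamma^{-1}\log(\nu/\ell)\rceil$ nodes. For a tree with $k$ nodes, give each node its own batch of $N_k=\lfloor N/k\rfloor$ observations. For unit arguments $w=(w_1,\dots,w_d)$, replace $E\psi_d[w]$ by the batch average of

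$$\Pi_V\{X\operatorname{clip}(\phi_d[w]\,z)^T\}.\tag{4}$$

Here clip truncates each coordinate at $\pm B^{d+1}\omega^{-1}\sqrt{N_k/(\ell+2k)}$. Extend (4) by positive homogeneity in each argument.

The *averaged estimator* $\hat\delta$ sums over trees with at most $L'=\lceil2\gamma^{-1}\log\nu\rceil$ nodes. At each node it replaces $E\psi_d$ by $\psi_d$ evaluated at one observation. It then averages over all assignments of distinct observations to the nodes.

**Pilot criterion.** Let $\chi(x)=\min\{1,(2-\|x\|/r_0)_+\}$ for a large constant $r_0$. For a set $S$ of rows, define

$$M_S(\theta)=\sup_{U,h}\big|\mathbb P_N[(Y-\mu(g_\theta(X)))\,h(U^TX)\chi(U^TX)]\big|.\tag{5}$$

Here $U$ has at most $2K_0+2$ orthonormal columns, $R(U)\subseteq S$, and $\|h\|_{\rm c}\le1$.

**Algorithm 1** Tree-Corrected FHIM

1. *Pilot.* Use the first $N=\lfloor n/2\rfloor$ observations. Let $\theta_0$ minimize $4^{K(\theta)}|R(\theta)|$ over $\Theta$, where $K(\theta)$ counts the blocks, subject to $M_S(\theta)\le C_1\sqrt{|S|\log p/N}$ whenever $1\le|S|\le c_0N/\log p$. Put
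$$D_0=D_{\theta_0},\quad \bar s=2|R(\theta_0)|,\quad \lambda=C_2\sqrt{\log p/n},\quad \omega=C_3\sqrt{\bar s\log p/n}.$$
2. *Local fits.* Let $V_S$ contain the $\delta$ with $R(\delta)\subseteq S\cup R(\theta_0)$ for which $A(\theta_0)^TA(\delta D_0^{-1})$ is symmetric. On the other half of the data, compute $\tilde\theta^{S,d}=\theta(\tilde\delta)$ in the chart $(\theta_0,V_S,\omega)$ at level $3d\log p$.
3. *Tournament.* For distinct sets $S,S'$ of at most $\bar s$ rows, let $\tilde\theta=\tilde\theta^{S\cup S',|S\triangle S'|}$. The set $S$ wins if $\|(\tilde\theta D_0)_S\|^2-\lambda^2|S|$ exceeds the same expression for $S'$. Let $\hat R$ be the set that wins all its matches.
4. *Rotation.* Let $\check\theta$ minimize $\|\theta\|_0$ subject to $\|(\theta Q-\tilde\theta^{\hat R,1})D_0\|_{2,\infty}\le\lambda$ for some $Q\in\mathcal G$. Let $\hat{\mathcal A}$ be its support and $\hat s=|\hat{\mathcal A}|$.
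5. *Second pilot.* Use the first $n_0=\lceil n/\sqrt{\log p}\rceil$ observations. Choose $\theta_1\in\Theta$ of the type of $\theta_0$, supported in $\hat{\mathcal A}$, with $M_{\hat R}(\theta_1)\le(\log p)^{1/8}\sqrt{\hat s/n_0}$ and with each direction within $1/(2\kappa)$ of that of $\check\theta$.
6. *Refit.* On the other $n-n_0$ observations, return $\hat\theta=\theta(\hat\delta)$ in the chart $(\theta_1,\mathbb R^{\hat{\mathcal A}},C_3\sqrt{\hat s\log p/n})$.

Choices are made by a fixed measurable rule that depends only on the set of candidates. If a step is undefined, the output is zero.

## 5. THEORETICAL PROPERTIES

**Problem Setup:** The dimension $p=p_n$, the parameter and the distributions may change with $n$. Let $\mathcal A$ be the support of $\theta^*$, and put $s=|\mathcal A|$ and $R^*=R(\theta^*)$. The oracle information is

$$\mathbf I_{\mathcal A}=\sigma^{-2}E[\mu'(g^*)\,\nabla_{\mathcal A}g_{\theta^*}\nabla_{\mathcal A}g_{\theta^*}^T].$$

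For non-Gaussian noise in the linear model, this is the inverse of the least-squares covariance. Let $\omega_*=\min\{1,\omega_1^*,\dots,\omega_K^*\}$. We use the following conditions.

(C1) $\|v^TX\|_{L_l}\le\kappa\sqrt l$ for all unit vectors $v$ and all $l\ge1$.

(C2) $\|h(X)\|_{L_2}\ge\|h\|_{\rm c}/\kappa$ for every polynomial $h$ as in section 3 that depends on at most $2K_0+2$ linear forms.

(C3) $\theta^*\in\Theta$ and $s\ge1$. In the linear model, $\sigma\ge1/\kappa$ and $\|\varepsilon\|_{L_l}\le\kappa\sqrt l$ for all $l\ge1$.

(C4) If $A$ vanishes wherever $A^*$ does and $\|AA^T-W^*\|\le\omega_*/\kappa$, then each of its columns satisfies $\|a_k^*\|\min_\pm\|a_k\pm a_k^*\|\le\kappa\|AA^T-W^*\|$.

Conditions (C1)–(C2) hold for centered Gaussian features with any well-conditioned covariance. More generally, (C2) follows from (C1), for a larger $\kappa$, when the marginals of dimension at most $2K_0+2$ have uniformly bounded densities. The reason is that a normalized polynomial is small only on a small part of any fixed ball. Condition (C4) says that an oracle who knows the zero pattern can recover the factors from $W^*$.

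The *signal* of a coefficient is the absolute value of its entry in $\theta^*D_*$. Let $\Gamma_0$ be the smallest nonzero signal. Since rotations can create competing patterns, we define the *margin*

$$\Gamma=\inf\big\{\|(\theta Q-\theta^*)D_*\|_{2,\infty}:\ Q\in\mathcal G,\ \|\theta\|_0\le s,\ \operatorname{supp}(\theta P)\ne\mathcal A\text{ for all }P\in\mathcal P\big\},\tag{6}$$

where $\theta$ ranges over matrices of the shape of $\theta^*$. Deleting the weakest coefficient shows that $\Gamma\le\Gamma_0$. With at most one pairwise block, $\mathcal G=\mathcal P$ and $\Gamma=\Gamma_0$.

### 5.1 Properties of the Tree Estimators

A chart is *good* if it has three properties:

1. Every block of $\theta_0$ has strength at least $c_1\omega$.
2. $\|\langle G_{\theta_0},\delta\rangle\|_{\rm c}\ge c_1\|\delta\|$ for all $\delta\in V$.
3. Some $\delta^\circ\in V$ satisfies $g_{\theta(\delta^\circ)}=g^*$ and $\|\delta^\circ\|\le c_2$.

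The constant $c_1$ comes from Lemmas B.1 and B.2, and $c_2\le1$ is then fixed in Appendix A. The next two lemmas assume (C1)–(C3), a fixed good chart and a fixed unit matrix $v\in V$.

LEMMA 5.1. *If $1\le\ell\le\nu/3$ and $(q+\ell+L)L\le c\nu$, then*

$$\Pr\big(|\langle v,\tilde\delta-\delta^\circ\rangle|>C\sqrt{\ell/\nu}\big)\le Ce^{-\ell}.$$

LEMMA 5.2. *Let $J=(I-F'(\delta^\circ))/\eta$. If $\nu\ge3$ and $qL'\le c\nu$, then*

$$E\langle v,\hat\delta-\delta^\circ-J^{-1}\mathbb P_N\psi(\delta^\circ)\rangle^2\le Cq/\nu^2.$$

The error in Lemma 5.1 contains no term in the dimension $q$. A support that differs from the truth in $d$ rows can therefore be tested with error $\sqrt{d\log p/n}$, however many rows the two share. Lemma 5.2 supplies the linear expansion for the final fit.

### 5.2 Asymptotic Oracle Properties When $p_n\to\infty$

THEOREM 5.3. *The constants of Algorithm 1 and a constant $C_0$ can be chosen, depending only on $m,K_0,\kappa$ and the response family, so that the following holds. Assume (C1)–(C4), $p_n\to\infty$, and*

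$$\omega_*\ge C_0\sqrt{\frac{s\log p}{n}},\qquad \Gamma\ge C_0\sqrt{\frac{\log p}{n}}.\tag{7}$$

*Then, for a random relabeling $P\in\mathcal P$:*

- *Sparsity: with probability tending to one, $\hat\theta$ has the type of $\theta^*$ and $\operatorname{supp}(\hat\theta P)=\mathcal A$.*
- *Asymptotic normality: if $\mathbf H_n$ has $s$ columns and a fixed number of rows, and $\mathbf H_n\mathbf H_n^T\to\Sigma$, then*
$$\sqrt n\,\mathbf H_n\mathbf I_{\mathcal A}^{1/2}(\hat\theta P-\theta^*)_{\mathcal A}\to_d N(0,\Sigma).$$

The information in block $k$ is of order $\|a_k^*\|^{2m_k-2}$. Thus the eigenvalues of $\mathbf I_{\mathcal A}$ may tend to zero and, in the linear model, to infinity. Often the first inequality in (7) is redundant.

COROLLARY 5.4. *Suppose also that $\|\theta^*\|\le\kappa$, and that each block has norm at least $1/\kappa$ or has at least $s/\kappa$ nonzero entries. Then (7) can be replaced by the single condition $\Gamma\ge C\sqrt{\log p/n}$.*

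The next statement verifies (C4) and bounds the margin. It places no restriction on overlaps that involve main effects or higher-order blocks. Call a row of $A^*$ *private to $k$* if its only nonzero entry is in column $k$, and *shared* if it has several.

PROPOSITION 5.5. *(a) If the pairwise blocks have disjoint supports, then (C4) holds and $\Gamma\ge\Gamma_0/2$.*

*(b) Suppose each pairwise block has more than $K_0$ times as many private rows as there are shared rows, and its private part has norm at least $\alpha\|a_k^*\|$. Then (C4) holds for $\kappa\ge6/\alpha^2$, and $\Gamma\ge c\Gamma_0^2/\Gamma_1$, where $\Gamma_1$ is the largest signal in $A^*$.*

### 5.3 Lower Bounds

Here we take the linear model with independent $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$, no main effects, one pairwise block, and $p\to\infty$.

PROPOSITION 5.6. *Let $b\ne0$ have at most $p/2$ nonzero entries, each of magnitude at least $\vartheta=\|b\|^{-1}\sqrt{\log p/(7n)}$. The blocks $b+\vartheta\mathbf e_j$, $j\notin\operatorname{supp}b$, have $\Gamma\ge\sqrt{\log p/(7n)}$. Every estimator misses the support of one of them with probability at least $1/2-o(1)$.*

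PROPOSITION 5.7. *Let $p/\sqrt n\to\alpha\in(0,\infty)$ and $a^*=p^{-1/2}(1,\dots,1)^T$. Consider a local minimizer of $\frac12\mathbb P_n(Y-g_\theta)^2$ plus a weighted $\ell_1$ penalty whose weights on the block are uniformly $o((np)^{-1/2})$. If its main effects vanish and $\|\hat a-a^*\|=O_P(\sqrt{p/n})$, then*

$$\sqrt n\,a^{*T}(\hat a-a^*)\to_dN(-\alpha/24,\,1/12).$$

Proposition 5.6 shows that the margin condition has the right order at every block strength. In Proposition 5.7 the oracle limit is $N(0,1/12)$, and the penalty condition is the one in [19, Theorem 5.5]. The conclusions of that theorem therefore cannot all hold in this example, although Theorem 5.3 applies to it.

## 6. CONCLUSIONS

In this paper, we proved the oracle property for factorized interaction models at the optimal order of signal strength, with singular information and with up to order $n/\log p$ nonzero coefficients. We treat concrete linear and bounded-response models with sub-Gaussian features, so we do not cover every likelihood allowed by the abstract conditions of [19].

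Three questions remain open: (i) when the exhaustive searches and averages in Algorithm 1 can be replaced by polynomial-time steps; (ii) whether the first inequality in (7) can be weakened outside the setting of Corollary 5.4; (iii) whether the theorem extends to a growing number of blocks, or to logistic models of order three and above.

## APPENDIX

## A. PROOFS FOR SECTION 5.1

Fix a good chart. We first bound the Taylor coefficients and show that the tree series converges to $\delta^\circ$.

**Coefficients.** The $d$-linear part of $\Delta_\delta$ is

$$\Delta_d[w]=\sum_{k:\,m_k\ge d}\binom{m_k}{d}\Big(\frac{\omega}{\omega_k}\Big)^{d-1}(u_k^TX)^{m_k-d}\prod_{i=1}^dw_{i,k}^TX.$$

Here $w_{i,k}$ is column $k$ of $w_i$, and factors with exponent zero equal one. For unit arguments, property 1, (C1) and Hölder's inequality give $\|\Delta_d[w]\|_{L_l}\le Cl^{m/2}$. Since $g^*-g_{\theta_0}=\omega\Delta_{\delta^\circ}$ and $\mu$ is 1-Lipschitz,

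$$\|\varepsilon_0-\varepsilon\|_{L_8}\le C\omega\|\delta^\circ\|.\tag{8}$$

Let $d\ge1$. In the linear model, $\phi_d=-\Delta_d$. In the bounded model, $\phi_d$ is the symmetrization of

$$\sum_{l=1}^d\frac{(-1)^l\omega^{l-1}\varepsilon_0^{l+1}}{l!}\sum_{\substack{j_1+\dots+j_l=d\\ j_i\in\{1,2\}}}\Delta_{j_1}\otimes\dots\otimes\Delta_{j_l}.$$

There are at most $2^d$ terms. Because $m=2$ and $|\varepsilon_0|\le1$, each has $L_8$ norm at most $(Cl)^l/l!\le C^d$ at unit arguments. Hence there is $B\ge1$ such that, for all unit arguments and all $k$,

$$\|\phi_d[w]z_k\|_{L_4},\ \ \|\langle v,\psi_d[w]\rangle\|_{L_2}\ \le\ \begin{cases}B/\omega,&d=0,\\ B^{d+1},&d\ge1.\end{cases}\tag{9}$$

In particular, the Taylor series of $\psi$ converges in $L_2$ for $\|\delta\|<1/B$.

**The root.** In the linear model, $\phi(\delta^\circ)=\varepsilon/\omega$. In the bounded model, multiplying the density (2) by $\exp\{-\varepsilon_0(g^*-g_{\theta_0})\}$ gives a function of $X$ times the density with parameter $g_{\theta_0}$. Under that density $\varepsilon_0$ has mean zero. Thus $E\psi(\delta^\circ)=0$ in both models.

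**Convergence.** The operator $J_0=-E\psi_1$ is symmetric. Its quadratic form is $E\langle G_{\theta_0},v\rangle^2$ in the linear model and $E\varepsilon_0^2\langle G_{\theta_0},v\rangle^2$ in the bounded model. Property 2 and (C1)–(C2) give $E\langle G_{\theta_0},v\rangle^2\asymp1$.

In the bounded model, $E[\varepsilon_0^2\mid X]\ge\mu'(g^*)$, which is bounded below on $\{|g^*|\le C'\}$. By Cauchy–Schwarz and $\|g^*\|_{L_2}\le C$, the complementary event contributes at most $C/C'$ to $E\langle G_{\theta_0},v\rangle^2$. So $cI\preceq J_0\preceq CI$ in both models.

Choose $\eta\le1$ and $\gamma\in(0,1/4)$ so that $\|F_1\|=\|I-\eta J_0\|\le1-4\gamma$. Choose $r\in(0,1/B)$ with $\sum_{d\ge2}2dB^{d+1}r^{d-1}\le\gamma$. Then choose $t\in(0,1]$ with $tB^2\le\gamma$ and $2tB\le\gamma r$. By (8), $\|F_0\|\le C\|\delta^\circ\|$, so we can fix $c_2\le r$ such that $\|F_0\|\le tB$. Set

$$b_0=2tB,\qquad b_1=1-4\gamma+tB^2,\qquad b_d=2B^{d+1}\ (d\ge2),\qquad\rho=1-\gamma.$$

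Then

$$\|F_d\|+tB^{d+1}\le b_d,\qquad \sum_db_dr^d\le\rho r.\tag{10}$$

Let $b(\tau)$ be the product of $b_d$ over the nodes of $\tau$, where $d$ counts the children of the node. By (10) and induction on the height,

$$\sum_\tau\rho^{-|\tau|}b(\tau)\le r.\tag{11}$$

The map $F$ sends the ball of radius $r$ into itself and has Lipschitz constant at most $1-3\gamma$ there. Its iterates from zero are the sums of $\tau(F)$ over trees of bounded height. Therefore $\sum_\tau\tau(F)=\delta^\circ$, with absolute convergence. Trees with more than $L$ nodes contribute at most $r\rho^L$.

PROOF OF LEMMA 5.1. *One node.* Consider a node with $d$ children in a tree with $k\le L$ nodes, and put $\ell'=\ell+2k$. For fixed unit arguments, let $\mathcal E$ be the error of its estimate of $F_d$.

Let $\varphi$ be a coordinate of $\omega B^{-d-1}\phi_d[w]z$. Then $\|\varphi\|_{L_4}\le1$, and $\varphi$ is clipped at $T=\sqrt{N_k/\ell'}$. For a unit $x\in\mathbb R^p$ and an integer $l\ge2$,

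$$E|(\varphi-\operatorname{clip}\varphi)\,x^TX|\le C/T,\qquad E|\operatorname{clip}(\varphi)\,x^TX|^l\le T^{l-2}(\kappa\sqrt{2l})^l\le l!\,C^lT^{l-2}.$$

Summing over the columns and applying Bernstein's inequality gives, for each unit $v\in V$,

$$\Pr(|\langle v,\mathcal E\rangle|>\beta)\le2e^{-2\ell'},\qquad \beta=CB^{d+1}\sqrt{k\ell'/\nu}.\tag{12}$$

This also controls the norm. Let $\Xi$ be an independent standard Gaussian vector in $V$. Given $\mathcal E\neq0$, with probability at least $ce^{-\ell'}$ its component along $\mathcal E$ lies in $[\sqrt{\ell'},\sqrt{\ell'}+1]$ and its orthogonal part has squared norm at most $2q$. On that event,

$$\langle\Xi/\|\Xi\|,\mathcal E\rangle\ge\frac{\|\mathcal E\|}{2\sqrt{1+q/\ell'}}.$$

Applying (12) conditionally on $\Xi$ shows that, except with probability $Ce^{-\ell'}$,

$$\|\mathcal E\|\le2\beta\sqrt{1+q/\ell'}\le tB^{d+1}.\tag{13}$$

The last inequality uses the hypothesis of the lemma.

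*One tree.* The arguments of a node are independent of its batch. Thus (13), multiplied by the norms of the arguments, holds at all nodes except with probability $Cke^{-\ell'}$. By (10), the computed value of every subtree $\tau'$ then has norm at most $b(\tau')$.

Replace the estimated maps by the exact ones, one node at a time in depth-first order starting at the root. When node $i$ is replaced, its ancestors are already exact and its descendants are unchanged. The change in the inner product with $v$ is therefore the inner product of the error at $i$ with a vector $v_i$. Neither $v_i$ nor the arguments at $i$ depend on batch $i$, so (12) applies conditionally.

On the event above, $\|v_i\|$ times the product of the argument norms is at most $b(\tau)/b_d$. Since $b_d\ge tB^{d+1}$, the total error of the tree in direction $v$ is at most $Ck\,b(\tau)\sqrt{k\ell'/\nu}$, except with probability $Cke^{-\ell'}$.

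*All trees.* There are at most $4^k$ trees with $k$ nodes, and $\sum_kk4^ke^{-\ell-2k}\le Ce^{-\ell}$. Outside an event of this probability, (11) bounds the total error by

$$C\sum_kk\rho^k\sqrt{k(\ell+2k)/\nu}+r\rho^L\le C\sqrt{\ell/\nu}.\qquad\square$$

PROOF OF LEMMA 5.2. The map used at a node is $F_d+\xi_d$, where $\xi_d=\eta(\psi_d-E\psi_d)$. Expand each tree, and call the nodes that carry $\xi$ *marked*. This gives $\langle v,\hat\delta\rangle=\sum_{j=0}^{L'}U_j$, where $U_j$ collects the terms with $j$ marks. For $j\ge1$, it is a completely degenerate U-statistic of order $j$. Also $|U_0-\langle v,\delta^\circ\rangle|\le r\nu^{-2}$.

Consider one tree with $j\ge1$ marks. Disjoint subtrees are independent. By (9), a marked node multiplies the product of the $L_2$ norms of its inputs by at most $\sqrt q\,B^{d+1}/\omega$. An unmarked node multiplies it by at most $\|F_d\|$.

Choose one marked node with no marked ancestor. Conditionally on the other observations, its output is paired with a fixed vector, which saves one factor $\sqrt q$. Summing over trees and marks, the symmetrized kernel of $U_j$ has $L_2$ norm at most

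$$q^{(j-1)/2}(t\omega)^{-j}\sum_\tau\prod_{\text{nodes}}(\|F_d\|+tB^{d+1})\le r\,q^{(j-1)/2}(t\omega)^{-j}.$$

The variance of $U_j$ is the squared norm of its kernel divided by $\binom Nj\ge(N/j)^j$, and different orders are orthogonal. If $qL'\le t^2\nu/2$, then

$$E\Big(\sum_{j\ge2}U_j\Big)^2\le\frac{r^2}{q}\sum_{j=2}^{L'}\Big(\frac{jq}{t^2\nu}\Big)^j\le\frac{Cq}{\nu^2}\sum_{j\ge2}j^22^{-j}\le \frac{Cq}{\nu^2}.$$

A tree with one mark consists of a path from the root to the mark, with arbitrary subtrees attached. Without the size restriction, each attached subtree sums to $\delta^\circ$. The sum of all such trees is therefore

$$\sum_{l\ge0}F'(\delta^\circ)^l\,\eta\psi(\delta^\circ)=J^{-1}\psi(\delta^\circ).$$

In direction $v$, the omitted trees have mean zero and total $L_2$ norm at most $(t\omega)^{-1}\sum_{k>L'}kr\rho^k\le C/(\omega\nu)$. Their sample average has variance at most $C/\nu^3$. □

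## B. PROOFS FOR SECTION 5.2

We use two algebraic facts. First, for the directions of one order in a parameter of $\Theta$, and any $i\ge1$,

$$\Big\|\sum_kx_ku_k^{\otimes i}\Big\|\ge\|x\|/\kappa.\tag{14}$$

This follows from the Schur product theorem applied to their Gram matrix.

Second, suppose $A^TA^\circ$ is symmetric and positive semidefinite, and put $Z=A-A^\circ$. Expanding as in [22],

$$\begin{aligned}\|AA^T-A^\circ A^{\circ T}\|^2={}&\|Z^TZ+\sqrt2Z^TA^\circ\|^2+(4-2\sqrt2)\operatorname{tr}(Z^TZA^TA^\circ)\\&+(2\sqrt2-2)\|ZA^{\circ T}\|^2.\end{aligned}$$

All three terms are nonnegative, so

$$\|(A-A^\circ)A^{\circ T}\|\le2\|AA^T-A^\circ A^{\circ T}\|.\tag{15}$$

LEMMA B.1. *Suppose $\theta\in\Theta$ has no more blocks than $\theta^*$, and $\zeta=\|g_\theta-g^*\|_{\rm c}\le c\omega_*$. Then $\theta$ has the type of $\theta^*$, and its blocks have strength at least $c\omega_*$. For some $Q\in\mathcal G$, the matrix $A(\theta)^TA(\theta^*Q)$ is symmetric and*

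$$\|(\theta-\theta^*Q)D_\theta\|\le C\zeta,\qquad \|wQD_\theta\|\asymp\|wD_*\|\ \text{ for all row vectors }w.\tag{16}$$

PROOF. Fix an order $j\ge3$. Let $v_k$ be the dual basis of the true directions of this order, so that $\|v_k\|\le\kappa$. Contracting the two coefficient tensors with $v_k$ gives

$$\Big\|\omega_k^*(u_k^*)^{\otimes(j-1)}-\sum_lx_lu_l^{\otimes(j-1)}\Big\|\le\kappa\zeta,\qquad x_l=\omega_l\,u_l^Tv_k.$$

View these tensors as matrices, with the first index against the others. The first has rank one. By (14), the second singular value of the other is at least $\kappa^{-2}$ times the second largest $|x_l|$. So all but one of the $x_l$ are $O(\zeta)$, and for the remaining index $l$,

$$\|\omega_k^*(u_k^*)^{\otimes(j-1)}-x_lu_l^{\otimes(j-1)}\|\le C\zeta.$$

Projecting the first index onto $u_l^\perp$ gives $\|\varsigma u_l-u_k^*\|\le C\zeta/\omega_k^*$ for a sign $\varsigma$. Contracting all indices with $v_k$ gives $|\omega_k^*-\omega_l(u_l^Tv_k)^j|\le C\zeta$. Hence $\varsigma^j=1$ and $\omega_l=\omega_k^*+O(\zeta)$. It follows that $\|a_k^*\|^{j-1}\|\varsigma a_l-a_k^*\|\le C\zeta$. Distinct $k$ give distinct $l$, since $\|u_k^*\pm u_{k'}^*\|\ge\sqrt2/\kappa$.

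For order two, $\sigma_{\min}(A^*)^2\ge\omega_*/\kappa^2>\zeta$, so $\operatorname{rank}(AA^T)\ge\operatorname{rank}W^*$. Thus $\theta$ has at least as many blocks as $\theta^*$ in each order, and the types agree.

By polar decomposition, choose an orthogonal transform $A^\circ$ of $A^*$ to which (15) applies. Then $\|A-A^\circ\|\le2\zeta/\sigma_{\min}(A^*)\le\sigma_{\min}(A^*)/2$. This bounds the pairwise strengths from below. On the columns of order two it also gives

$$\|wD_\theta\|\asymp\|Aw^T\|\asymp\|A^\circ w^T\|,\qquad\|A^*w^T\|\asymp\|wD_*\|.$$

Together with (15), these prove (16) on those columns. Finally, $\|a_0-a_0^*\|\le\zeta$. □

LEMMA B.2. *The bound $\|\langle G_\theta,\delta\rangle\|_{\rm c}\ge c\|\delta\|$ holds if $\theta\in\Theta$ and $A(\theta)^TA(\delta D_\theta^{-1})$ is symmetric. It also holds if $\theta=\theta^*$ and $\delta\in\mathbb R^{\mathcal A}$.*

PROOF. Treat each degree separately. Degree one is immediate. Let $h$ be the part of degree $j\ge3$, and let $v_k$ be the dual basis of the directions. Then $j\delta_k=\nabla h(v_k)-(j-1)h(v_k)u_k$, so $\|\delta_k\|\le C\|h\|_{\rm c}$.

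In degree two, the coefficient matrix is $ZA^T+AZ^T$ with $Z=A(\delta D_\theta^{-1})$. In the first case its squared norm is $2\|ZA^T\|^2+2\|A^TZ\|^2\ge2\kappa^{-2}\|A(\delta)\|^2$. In the second case, apply (C4) to $A^*+xZ$ and let $x\to0$. □

LEMMA B.3. *For suitable $r_0,c_0,C_1$, the following holds with probability tending to one as $p\to\infty$. For every $S$ with $1\le|S|\le c_0N/\log p$, we have $M_S(\theta^*)\le C_1\sqrt{|S|\log p/N}$ and*

$$\|g_\theta-g^*\|_{\rm c}\le C\{M_S(\theta)+M_S(\theta^*)\}\quad\text{for all }\theta\in\Theta\text{ with }R(\theta)\cup R^*\subseteq S.\tag{17}$$

*If $s/N\to0$, then for the single set $S=R^*$ we have $EM_S(\theta^*)\le C\sqrt{s/N}$, and (17) holds with probability tending to one.*

PROOF. By (C1), (C2) and Cauchy–Schwarz, a large $r_0$ gives $E[(h^2\chi)(U^TX)]\ge c$ whenever $\|h\|_{\rm c}=1$. Let $\mathcal S$ be a family of sets of size at most $k$, with $H=k+\log|\mathcal S|\le N$. We claim that both

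$$\max_{S\in\mathcal S}M_S(\theta^*)\quad\text{and}\quad\max_{S\in\mathcal S}\sup_{U,h}|(\mathbb P_N-E)(h^2\chi)(U^TX)|$$

have expectation at most $C\sqrt{H/N}$ and variance at most $C/N$.

It suffices to bound the expectations for finitely many monomials times $\chi$, each of which is bounded and Lipschitz. Maurer's inequality [17] states that, for 1-Lipschitz functions $f_i$, independent random signs $\varsigma$, and any set of vector tuples $(x_i)$,

$$E\sup\sum_i\varsigma_if_i(x_i)\le\sqrt2\,E\sup\sum_{i,l}\varsigma_{il}x_{il}.$$

After symmetrization, apply it conditionally with $x_i=|\varepsilon_i|U^TX_i$. The first expectation is then at most $CN^{-1/2}+CE\sup_v\mathbb P_N[\varsigma|\varepsilon|v^TX]$, over unit vectors supported in a member of $\mathcal S$. The summands are centered and sub-exponential. Bernstein's inequality on a net of size $5^k|\mathcal S|$ gives the bound. The second expectation is treated in the same way without $\varepsilon$. The variances follow from the Efron–Stein inequality.

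For the uniform statement, take all sets of size at most $k$, for dyadic $k$. Chebyshev's inequality bounds both suprema by $C\sqrt{k\log p/N}$, with total failure probability at most $\sum_kC/(k\log p)\to0$. For the last statement, take $\mathcal S=\{R^*\}$. In both cases $\mathbb P_N(h^2\chi)\ge c/2$ for all normalized $h$, provided $c_0$ is small.

Now write $g_\theta-g^*=\zeta h(U^Tx)$ with $\zeta\ge0$ and $\|h\|_{\rm c}=1$, where $U$ spans the columns of both parameters. Then

$$\{\mu(g_\theta)-\mu(g^*)\}\,h\chi\ge c\,\zeta h^2\chi.$$

In the bounded model this uses that $g_\theta$ and $g^*$ are bounded wherever $\chi\ne0$. Averaging proves (17). □

PROOF OF THEOREM 5.3. Put $\zeta_n=\sqrt{s\log p/n}$. We choose $C_2$, then $C_3$, then $C_0$ sufficiently large. All events below have probability tending to one.

*Step 1: the pilot.* By Lemma B.3, $\theta^*$ is feasible. Hence $|R(\theta_0)|\le4^{K_0}s$, and (17) gives $\|g_{\theta_0}-g^*\|_{\rm c}\le C\zeta_n$. Consider the tensor entries whose first index lies outside $R(\theta_0)$. By (14),

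$$\|g_{\theta_0}-g^*\|_{\rm c}^2\ge\kappa^{-2}\Gamma_0^2\,|R^*\setminus R(\theta_0)|.$$

By (7), at most $Cs/C_0^2\le|R^*|/2$ rows are missed. Minimality now gives $4^{K(\theta_0)}\le2\cdot4^{K(\theta^*)}$, so Lemma B.1 applies. The type is correct, and minimality also gives $|R^*|\le\bar s\le2|R^*|$. Let $Q$ be the matrix from Lemma B.1, and condition on the first half of the data.

*Step 2: the rows.* For $S\supseteq R^*$, the matrix $\delta^\circ=(\theta^*Q-\theta_0)D_0/\omega$ lies in $V_S$ and has norm at most $C/C_3$. Also $\omega\le\omega_*$. By Lemmas B.1 and B.2, the chart is good.

For the fits used in the algorithm, $q\le C\bar s$, $\ell\le6\bar s\log p$ and $\nu\asymp C_3^2\bar s\log p$. For large $p$ we have $L\le C\log p$. Therefore

$$qL/\nu\le C/C_3^2,\qquad \ell L/\nu\le C\sqrt{\ell/\nu}\le C/C_3,\qquad L^2/\nu\to0.$$

Lemma 5.1 applies. It bounds any fixed unit linear form of $(\tilde\theta^{S,d}-\theta^*Q)D_0$ by $C\sqrt{d\log p/n}$, except with probability $Cp^{-3d}$.

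At most $p^d$ sets $S$ have $|S\triangle R^*|=d$. The unit sphere of matrices supported on $d$ given rows has a $1/2$-net of size $5^{d(K_0+1)}$. For large $C_2$, a union bound gives

$$\big\|\big((\tilde\theta^{S\cup R^*,d}-\theta^*Q)D_0\big)_{S\triangle R^*}\big\|^2\le d\lambda^2/2\tag{18}$$

for every opponent $S$ of $R^*$. The same argument for single rows gives

$$\|(\tilde\theta^{R^*,1}-\theta^*Q)D_0\|_{2,\infty}\le\lambda.\tag{19}$$

By (16), each nonzero row of $\theta^*QD_0$ has norm at least $c\Gamma_0\ge2\lambda$. Put $d_1=|R^*\setminus S|$ and $d_2=|S\setminus R^*|$. Using (18) and $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$, the score of $R^*$ exceeds that of $S$ by at least

$$2d_1\lambda^2-(d_1+d_2)\lambda^2/2-(d_1-d_2)\lambda^2=(d_1+d_2)\lambda^2/2>0.$$

Thus $\hat R=R^*$.

*Step 3: the pattern.* By (19), $\theta^*$ is feasible in the rotation step, so $\|\check\theta\|_0\le s$. By (16), some $Q'\in\mathcal G$ satisfies

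$$\|(\check\theta Q'-\theta^*)D_*\|_{2,\infty}\le C\lambda<\Gamma.$$

By (6), $\check\theta$ has the true pattern up to relabeling. In particular it vanishes outside $R^*$, so $\|(\check\theta Q'-\theta^*)D_*\|\le C\zeta_n$.

Outside order two, $Q'$ is a signed permutation. On those columns $\check\theta Q'$ is nonzero throughout $\mathcal A$, and by counting it has exactly the true support. On the pairwise columns,

$$\|\check A\check A^T-W^*\|\le C\zeta_n+C\zeta_n^2/\omega_*\le C\zeta_n.$$

Permute these columns to match the true pattern and apply (C4). We obtain $P\in\mathcal P$ with

$$\operatorname{supp}(\check\theta P)=\mathcal A,\qquad\|(\check\theta P-\theta^*)D_*\|\le C\zeta_n.$$

For large $C_0$, the directions of $\check\theta P$ are within $1/(4\kappa)$ of the true ones.

*Step 4: the second pilot.* There are boundedly many possible $P$, and the expansion (20) below is the same for each after relabeling. So it suffices to treat $P=I$.

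Since $s/n_0\to0$, Lemma B.3 and Markov's inequality show that $\theta^*$ is a candidate for $\theta_1$. Take any $\theta$ that meets the constraints other than the one on directions. By (17), Lemma B.1 and (C4),

$$\|(\theta P'-\theta^*)D_*\|\le C\zeta_n(\log p)^{-1/8}\quad\text{for some }P'\in\mathcal P.$$

Distinct signed true directions of one order are at least $\sqrt2/\kappa$ apart. Hence the direction constraint holds exactly when $P'=I$, and replacing $\check\theta$ by $\theta^*$ does not change the candidate set.

We may therefore analyze the procedure that uses $\theta^*$, $R^*$ and $\mathcal A$ in place of $\check\theta$, $\hat R$ and $\hat{\mathcal A}$. Its $\theta_1$ depends only on the first $n_0$ observations, on which we now condition. By Lemma B.2 its final chart is good. Moreover, $\|\delta^\circ\|\to0$, $D_{\theta_1}D_*^{-1}\to I$, and $\|\langle G_{\theta_1}-G_{\theta^*},v\rangle\|_{L_4}\to0$ uniformly over unit $v$.

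*Step 5: the limit law.* Here $q=s$, $N=n-n_0\sim n$, $\nu\sim C_3^2s\log p$ and $L'\le C\log p$. Lemma 5.2 applies. After multiplication by $\omega$, its remainder has second moment at most

$$C\omega^2s/\nu^2\le C/(n\log p).$$

On $V=\mathbb R^{\mathcal A}$, define $J_*$ by $\langle v,J_*w\rangle=E[\mu'(g^*)\langle G_{\theta^*},v\rangle\langle G_{\theta^*},w\rangle]$. By (8), (9) and Step 4, both $J$ and $J_0$ are within $o(1)$ of $J_*$ in operator norm. In particular, $cI\preceq J_*\preceq CI$.

The same bounds show that $\langle v,\omega\psi(\delta^\circ)-\varepsilon\Pi_VG_{\theta^*}\rangle$ is centered and has $L_2$ norm $o(1)$, uniformly over unit $v$. Consequently, for every bounded deterministic sequence $v\in V$,

$$\langle v,(\hat\theta P-\theta^*)D_*\rangle=\mathbb P_N[\varepsilon\langle J_*^{-1}v,G_{\theta^*}\rangle]+o_P(n^{-1/2}).\tag{20}$$

Let $\mathcal D$ be the operator $w\mapsto wD_*$ on $V$, so that $\mathbf I_{\mathcal A}=\sigma^{-2}\mathcal DJ_*\mathcal D$. For a fixed vector $x$, take $v=\mathcal D^{-1}\mathbf I_{\mathcal A}^{1/2}\mathbf H_n^Tx$. The summand in (20) has variance $\sigma^2\langle v,J_*^{-1}v\rangle=\|\mathbf H_n^Tx\|^2$. This shows that $v$ is bounded, and hence that the summand has a bounded fourth moment. Lyapunov's theorem and the Cramér–Wold device give the normal limit.

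Finally, the selected pattern is $\mathcal A$ and $\hat\theta P$ vanishes outside it. If an entry of $\hat\theta$ in $\hat{\mathcal A}$ is exactly zero, we adopt the convention of resetting it so that the corresponding entry of $\hat\theta D_{\theta_1}$ equals $n^{-2}$. Since $s\le n$, this leaves (20) unchanged, and the support is then exactly $\mathcal A$. □

PROOF OF COROLLARY 5.4. We have $s\Gamma^2\le\|\theta^*D_*\|^2\le C$ and $(\omega_k^*)^2\ge\|a_k^*\|_0\Gamma^2$. Under either alternative for each block, these give $\omega_*\ge c\sqrt s\,\Gamma$. □

PROOF OF PROPOSITION 5.5. In case (a), apply (15) to each diagonal block of $AA^T-W^*$ to get (C4).

In case (b), put $\zeta=\|AA^T-W^*\|$. Let $a$ be a column of $A$, and let $b,b^*$ be the restrictions of $a,a^*$ to its private rows. Those rows of $AA^T$ equal $ba^T$. After a sign change, (15) gives $\|b-b^*\|\le2\zeta/\|b^*\|\le\|b^*\|/2$. Hence

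$$\|b\|\,\|a-a^*\|\le\zeta+\|b-b^*\|\,\|a^*\|\le3\zeta/\alpha,$$

which proves (C4).

For the margin, suppose $\|\theta\|_0\le s$ and $x=\|(\theta Q-\theta^*)D_*\|_{2,\infty}<\Gamma_0/2$. Outside order two, $\theta Q$ is nonzero on $\mathcal A$. Thus $A=A(\theta)$ has at most $\|A^*\|_0$ nonzero entries. It also has at least one in every nonzero row of $A^*$.

Suppose a row private to $k$ has exactly one nonzero entry in $A$, in column $l$. Then row $l$ of $QD_*$ lies within angle $\arcsin(x/\Gamma_0)<\pi/6$ of the $k$th coordinate axis. No $l$ can serve two values of $k$.

In case (a), counting forces exactly one nonzero entry in each private row. So $k\mapsto l$ is a well-defined bijection, and the pattern is correct.

In case (b), counting gives at least one such row for each $k$. Hence $A(\theta QD_*)=A'(I+Z)$, where $A'$ is $A$ with its columns permuted and rescaled, and $\|Z\|\le Cx/\Gamma_0$. If $x<c\Gamma_0^2/\Gamma_1$, each row of $A'$ is within $Cx\Gamma_1/\Gamma_0<\Gamma_0$ of the corresponding row of $A(\theta^*D_*)$. So $A'$ is nonzero on the true support, and counting finishes the proof. □

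## C. PROOFS FOR SECTION 5.3

PROOF OF PROPOSITION 5.6. The margin is $\vartheta\|b+\vartheta\mathbf e_j\|\ge\vartheta\|b\|$. The Kullback–Leibler divergence from the sample law with block $b+\vartheta\mathbf e_j$ to that with block $b$ is

$$\tfrac n2(4\vartheta^2\|b\|^2+3\vartheta^4)\le\tfrac12\log p.$$

There are at least $p/2$ alternatives, so Fano's inequality gives the claim. □

PROOF OF PROPOSITION 5.7. Put $\delta=\hat a-a^*$, $z=a^{*T}X$ and $w=\delta^TX$. Then $\|\delta\|=O_P(n^{-1/4})$. The subgradient of the penalty on the block has norm $o(n^{-1/2})$, so stationarity gives

$$\mathbb P_n[(\varepsilon z+\varepsilon w-2z^2w-3zw^2-w^3)X]=o_P(n^{-1/2}).\tag{21}$$

By Chevet's inequality, the $\ell_2\to\ell_4$ norm of the Gaussian design has expectation at most $(3n)^{1/4}+\sqrt p$. Thus $\sup_{\|v\|=1}\mathbb P_n(v^TX)^4=O_P(1)$.

Let $H=I+2a^*a^{*T}$. Truncating $\varepsilon$ and $z^2$ at $\log^2n$ and applying Bernstein's inequality on a net shows that $\mathbb P_n\varepsilon XX^T$ and $\mathbb P_nz^2XX^T-H$ are $o_P(1)$ in operator norm.

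Let $S=\mathbb P_n\varepsilon zX$. Then $a^{*T}S=O_P(n^{-1/2})$, and conditioning on the $(\varepsilon_i,z_i)$ gives $\|S\|^2=(1+o_P(1))p/n$. Equation (21) and Hölder's inequality yield $2H\delta=S+o_P(n^{-1/4})$. Hence $\delta=S/2+o_P(n^{-1/4})$.

Now take the inner product of (21) with $a^*$. Up to errors $o_P(n^{-1/2})$,

$$\mathbb P_n\varepsilon zw=\frac p{2n},\qquad \mathbb P_nz^2w^2=\frac p{4n},\qquad\mathbb P_nzw^3=0,\qquad\mathbb P_nz^3w=3a^{*T}\delta.$$

For the last identity, $Z=\mathbb P_nz^3X-3a^*$ has norm $O_P(n^{-1/4})$, and conditioning on the design gives $Z^TS=O_P(n^{-3/4})$. Therefore

$$6a^{*T}\delta=\mathbb P_n\varepsilon z^2-\frac p{4n}+o_P(n^{-1/2}).$$

Since $E\varepsilon^2z^4=3$, the central limit theorem completes the proof. □
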